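# Cross-Sectional Rank Constraints in Stationary Time Series: Collider Connectivity and Completeness at Fixed Cross-Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

For almost all parameters, a snapshot of a stationary Gaussian VAR(1) process with self-loops has exactly the conditional independences given by c-separation in its summary graph (Drazkowski, 2026). A conditional independence says that a conditional cross-covariance matrix has rank zero. We determine the generic rank of every such matrix: it is the least number of variables that must be dropped from the query to obtain a c-separation. Equivalently, the generic rank of any submatrix of the snapshot covariance is a matching number of the trek graph. The formula allows arbitrary lags, instantaneous effects and feedback, and it also holds for Ornstein–Uhlenbeck processes. It needs much less genericity than the earlier completeness theorems. The cross-effects may be fixed arbitrarily up to one common factor, even so that paths cancel. The noise variances may be fixed as well, unless two variables are in detailed balance. If the cross-effects are free, only the measured variables need self-loops.

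**Keywords:** Summary graphs, Cross-sectional data, Faithfulness, Rank constraints, Trek separation, Lyapunov models

## 1. Introduction

Many dynamical systems are measured only once. The data are then draws from a single time slice, a *snapshot*, and a causal analysis has to rely on the constraints that the dynamics leave in its distribution.

For conditional independence (CI) these constraints are known. Niemiro and Rajkowski (2023) introduced c-separation on the summary graph and showed that it implies CI in the snapshot. Drazkowski (2026, Theorem 10) proved the converse for almost every stable Gaussian VAR(1) process with all self-loops and diagonal noise covariance.

That theorem leaves two matters open. First, it concerns only the covariance minors that express CI. In static linear models other minors vanish too, for example the tetrads of a factor model, and they are a principal tool for detecting hidden causes (Spirtes et al., 2000; Sullivant et al., 2010). Second, its exceptional set is merely null in the space of all parameters. It could contain every system whose interactions are tuned to cancel, which is the usual reason to doubt faithfulness.

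**Main results** We answer two questions.

1. *Ranks.* Which rank constraints does a summary graph impose on a snapshot?

   We define the *collider connectivity* $\kappa(I,J\mid K)$, which is zero exactly under c-separation, and show that it is computed by a bipartite matching (Section 3). We then prove that generically
   $$\operatorname{rank}\operatorname{Cov}\big(X_I(t),X_J(t)\mid X_K(t)\big)=\kappa(I,J\mid K).$$
   This covers autoregressions of any order with instantaneous effects, and linear diffusions. (Section 4)

2. *Genericity.* Which parameters have to be generic?

   For every choice of cross-effects, it suffices to vary the lag-one autoregressive coefficients, the noise variances and one overall gain. The variances can be fixed if no pair of variables is in detailed balance. In continuous time the gain is not needed. (Section 4)

Section 2 gives the setting and reviews earlier work. Appendix A discusses the assumptions, Appendix B collects background, and Appendices C and D contain the proofs.

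## 2. Setting

**Summary graphs** Let $\mathcal V$ be a finite set indexing the components of a process $X$. Its summary graph $\mathcal G$ has an edge $u\to v$ when $X_u$ enters the equation of $X_v$ at some lag, possibly zero. Cycles are allowed. We write $\mathrm{An}(K)$ for the ancestors of $K$, always including $K$ itself. The *trek graph* $\widehat{\mathcal G}$ of Boege et al. (2025) joins two distinct vertices when they have a common ancestor. Its subgraph induced by $W\subseteq\mathcal V$ is $\widehat{\mathcal G}[W]$.

**Standing assumptions** Processes are stationary and Gaussian, with noise covariance $D=\operatorname{diag}(d_v)\succ0$. The sets $I,J,K\subseteq\mathcal V$ are pairwise disjoint, whereas $A,B\subseteq\mathcal V$ may overlap.

### 2.1. Separation rules on summary graphs

A path consists of distinct vertices and a chosen edge between each two consecutive ones. An inner vertex is a *collider* if both chosen edges point into it.

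**Definition 1 (C-separation; Niemiro and Rajkowski, 2023)** *We write $I\perp_c J\mid K$ if each path between $I$ and $J$ has a collider outside $\mathrm{An}(K)$.*

This holds vacuously if $I$ or $J$ is empty. Theorem 5 of Drazkowski (2026) states that
$$I\perp_c J\mid K\iff \widehat{\mathcal G}[I\cup J\cup K]\text{ contains no path from }I\text{ to }J.\tag{1}$$
We measure how far a query is from being separated.

**Definition 2 (Collider connectivity)**
$$\kappa(I,J\mid K):=\min\big\{|W|:\ W\subseteq I\cup J\cup K,\ \ (I\setminus W)\perp_c(J\setminus W)\mid(K\setminus W)\big\}.$$

The vertices of $W$ are removed from the query but stay in the graph.

### 2.2. Stationary Gaussian autoregressions

**The model.** For $p\ge1$, consider
$$X(t)=S\,X(t-1)+\gamma\sum_{k=0}^{p}C_k\,X(t-k)+\varepsilon(t),\qquad \varepsilon(t)\sim\mathcal N(0,D)\text{ i.i.d.}\tag{2}$$
The entries of $S=\operatorname{diag}(s_v)$ are the *persistences*, $\gamma\in\mathbb R$ is the *gain*, and $C(z)=\sum_kC_kz^k$ is the matrix of *cross-effects*. The summary graph has all self-loops, and an edge $u\to v$ for $u\ne v$ exactly when $C_{vu}\not\equiv0$.

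We allow $C$ to have diagonal entries, which express autoregression of higher order. We call $C$ *acyclic* if some ordering of $\mathcal V$ makes it strictly triangular. A VAR(1) process with coefficient matrix $M$ is the case $C(z)=zC_1$, $M=S+\gamma C_1$.

**Snapshot covariance.** The parameters are *stable* if $\Phi(z)=\mathrm{Id}-zS-\gamma C(z)$ is invertible for $|z|\le1$. With $H=\Phi^{-1}$, the stationary solution then has covariance
$$\Sigma=\big\langle H(z)\,D\,H(z^{-1})^\top\big\rangle\succ0,\qquad \langle f\rangle:=\frac1{2\pi}\int_0^{2\pi}f(e^{\mathrm i\omega})\,d\omega.\tag{3}$$
The conditional cross-covariance is $\Sigma_{I,J\mid K}=\Sigma_{I,J}-\Sigma_{I,K}\Sigma_{K,K}^{-1}\Sigma_{K,J}$. It vanishes exactly when $X_I(t)\perp\!\!\!\perp X_J(t)\mid X_K(t)$, and
$$\operatorname{rank}\Sigma_{I\cup K,\,J\cup K}=|K|+\operatorname{rank}\Sigma_{I,J\mid K}.\tag{4}$$

A property holds for *generic* values of a list of parameters if it holds at all stable values outside the zero set of a nonzero polynomial in those parameters. The exceptional set is then Lebesgue null and nowhere dense.

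**Definition 3 (Balanced pair)** *Two distinct vertices $u,v$ are* balanced *for $(C,D)$ if*
$$d_v\,C_{uv}(z)=z^2\,d_u\,C_{vu}(z^{-1})\not\equiv0.$$

The condition is symmetric in $u,v$ and requires edges in both directions. For VAR(1) it is the detailed balance equation $d_vM_{uv}=d_uM_{vu}\neq0$.

### 2.3. Related work

Generic faithfulness of static Bayesian networks goes back to Meek (1995) and Spirtes et al. (2000). Sullivant et al. (2010) strengthened the Gaussian case by expressing the generic rank of every covariance submatrix through trek separation. We take the corresponding step for snapshots. Reiter et al. (2024) and Reiter (2026) study minors of the spectral density, which cannot be computed from a snapshot. González-Pérez (2025) studies faithfulness of VARMA processes to their unrolled graphs, with all coefficients generic.

For snapshots, the closest result is Theorem 10 of Drazkowski (2026). Boege et al. (2025) proved the CI characterization for diffusions. Trek rules for individual covariances were given by Varando and Hansen (2020), Hansen (2024) and Recke et al. (2026). The closest work on ranks that we know is that of Garcez Vicente and Salehkaleybar (2026). They ask when the covariance between parentless instruments and the observed parents of a target in a linear diffusion has full rank. They obtain an exact matching condition for instruments that act directly, and a sufficient condition otherwise. Corollary 10 gives an exact condition for all graphs.

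Our proof uses three established devices: trek expansions, specialization to weak coupling, and assignment duality for the leading term of a determinant (see Murota, 2000). The new steps are the residue calculation of Lemma 12 and the longest-first elimination of Lemma 13 and Proposition 14.

## 3. Equivalence between graphical counts

Collider connectivity has two other descriptions. The proofs for this section are in Appendix C.

**Definition 4 (Trek matching)** *A* trek matching *from $A$ to $B$ is a set of pairs $(a,b)\in A\times B$ with $\mathrm{An}(a)\cap\mathrm{An}(b)\neq\varnothing$, whose first entries are distinct and whose second entries are distinct. Pairs $(a,a)$ are allowed. The largest size of a trek matching is $\nu(A,B)$.*

Unlike in static trek separation, the treks that join the pairs may overlap freely.

**Proposition 5 (Connectivity, paths and matchings)** *The maximum number of vertex-disjoint paths from $I$ to $J$ in $\widehat{\mathcal G}[I\cup J\cup K]$ is $\kappa(I,J\mid K)$, and*
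$$\nu(I\cup K,\,J\cup K)=|K|+\kappa(I,J\mid K).$$

In particular, $\kappa$ is computable in polynomial time.

**Corollary 6 (Equivalence classes)** *Two summary graphs on $\mathcal V$ have the same function $\nu$ if and only if they have the same c-separations.*

We call $\Sigma$ *rank-faithful on $O\subseteq\mathcal V$* if
$$\operatorname{rank}\Sigma_{I,J\mid K}=\kappa(I,J\mid K)\qquad\text{for all pairwise disjoint }I,J,K\subseteq O.$$
By (4) and Proposition 5, this is equivalent to
$$\operatorname{rank}\Sigma_{A,B}=\nu(A,B)\qquad\text{for all }A,B\subseteq O.$$
For a rank-faithful covariance, CI coincides with c-separation on $O$.

## 4. Completeness

We now state the main theorem and two companion results. All are proved in Appendix D.

**Theorem 7 (Strong completeness for ranks)** *Fix arbitrary cross-effects $C(z)$ in model (2).*

1. Soundness. *For all stable $(s,\gamma,D)$ and all $I,J,K$, we have $\operatorname{rank}\Sigma_{I,J\mid K}\le\kappa(I,J\mid K)$.*
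2. Strong completeness. *The covariance $\Sigma$ is rank-faithful on $\mathcal V$*
   - *(a) for generic $(s,\gamma,D)$;*
   - *(b) for generic $(s,\gamma)$, at every fixed $D$ for which no pair is balanced;*
   - *(c) for generic $(s,D)$, at $\gamma=1$, if $C$ is acyclic.*

In (b) only $|\mathcal V|+1$ parameters vary, however many edges and lags the model has. If the cross-effects vary too, unmeasured variables need no self-loops.

**Theorem 8 (Free coefficients)** *Let $\mathcal L\subseteq\mathcal V\times\mathcal V\times\{0,\dots,p\}$, and consider*
$$X(t)=\sum_{k=0}^pM_kX(t-k)+\varepsilon(t),$$
*where $(M_k)_{vu}$ is free for $(u,v,k)\in\mathcal L$ and zero otherwise. Let $\mathcal G$ have the edge $u\to v$ when $(u,v,k)\in\mathcal L$ for some $k$, and let $O=\{v:(v,v,1)\in\mathcal L\}$. Soundness holds at all stable parameters. For every fixed $D$ and generic coefficients, $\Sigma$ is rank-faithful on $O$.*

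To recover Theorem 10 of Drazkowski (2026), take all lags equal to one and $O=\mathcal V$, and retain only whether each rank is zero.

**Theorem 9 (Continuous time)** *Consider the Ornstein–Uhlenbeck process*
$$dX(t)=(C-S)X(t)\,dt+D^{1/2}d\mathbb W(t),$$
*where $C$ is a fixed real matrix with zero diagonal, and $u\to v$ when $C_{vu}\ne0$. Stability means that all eigenvalues of $C-S$ have negative real part. Soundness holds at all stable parameters. Fix $D$ such that no pair satisfies $d_vC_{uv}=d_uC_{vu}\neq0$. Then the stationary covariance is rank-faithful on $\mathcal V$ for generic $s$.*

**Corollary 10 (Instruments)** *Consider Ornstein–Uhlenbeck processes on a given graph with all self-loops, with fixed $D$ and free drift coefficients. Let $P,Z\subseteq\mathcal V$, where no vertex of $Z$ has a parent other than itself. Then $\Sigma_{P,Z}$ generically has rank $|P|$ if and only if the vertices of $P$ can be assigned distinct ancestors in $Z$.*

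**Proof idea.** At small gain, the leading coefficient of a minor is a signed sum over the trek matchings of least total length. The cross-effects are fixed numbers, so we cannot tell the summands apart by monomials in them. We use poles in the persistences instead.

The leading coefficient of $\Sigma_{ab}$ has a pole along $s_as_b=1$, whose residue can vanish only in the presence of a balanced pair. We take this residue for a longest pair that occurs in an optimal matching, then for a longest compatible pair, and so on. An exchange inequality shows that the relations imposed along the way neither create new poles nor destroy the required ones. Exactly one matching survives.

### 4.1. Supporting results

**Shortest treks** In this subsection an *arrow* $u\to v$ is a nonzero entry $C_{vu}$. Give each arrow a positive integer length $\lambda_{vu}$, and replace $\gamma C$ in (2) by the matrix $C^{[\gamma]}$ with entries $\gamma^{\lambda_{vu}}C_{vu}$. We use two choices.

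- *Unit lengths:* $\lambda_{vu}=1$. This is model (2) itself.
- *Height lengths,* for acyclic $C$: $\lambda_{vu}=h(v)-h(u)$, where $h$ is a topological numbering.

A *trek* from $a$ to $b$ is a sequence $P=(v_0,\dots,v_m)$, possibly with repetitions, together with an index $0\le j\le m$ such that
$$a=v_0\leftarrow\cdots\leftarrow v_j\to\cdots\to v_m=b.$$
Its length is the sum of the lengths of its arrows. Let $w(a,b)$ be the least length of such a trek. We call it the length of the pair $(a,b)$. It is finite exactly when $a$ and $b$ have a common ancestor, and zero exactly when $a=b$. Let $U_{ab}$ be the set of vertices that lie on some shortest trek from $a$ to $b$.

Every segment of a trek is a trek. Deleting the part between two visits to the same vertex also leaves a trek, so shortest treks have no repeated vertices.

Put $\ell_v=(1-s_vz)^{-1}$ and $\rho_v=(1-s_v/z)^{-1}$. For a trek $(P,j)$, put
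$$\beta_{P,j}(z)=d_{v_j}\prod_{i=1}^{j}C_{v_{i-1}v_i}(z)\prod_{i=j+1}^{m}C_{v_iv_{i-1}}(z^{-1}).$$
When $w(a,b)<\infty$ and $s\in(-1,1)^{\mathcal V}$, define
$$F_{ab}(s)=\sum_{(P,j)}\Big\langle\beta_{P,j}\prod_{0\le i\le j}\ell_{v_i}\prod_{j\le i\le m}\rho_{v_i}\Big\rangle,\tag{5}$$
where the sum is over the shortest treks from $a$ to $b$.

**Poles and residues** Write $\delta(x,y)=1-xy$. We need two properties.

- **(P1)** The function $F_{ab}\prod_{\{u,v\}\subseteq U_{ab}}\delta(s_u,s_v)$ is a polynomial in $(s_u)_{u\in U_{ab}}$. The product runs over unordered pairs, including $u=v$.
- **(P2)** We have $F_{aa}\not\equiv0$. For $a\ne b$, the restriction $R_{ab}$ of the rational function $\delta(s_a,s_b)F_{ab}$ to the hypersurface $\delta(s_a,s_b)=0$ is not identically zero.

**Lemma 11 (Leading terms)** *For $s\in(-1,1)^{\mathcal V}$ and all sufficiently small $\gamma$, the parameters are stable. If $w(a,b)<\infty$, then*
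$$\Sigma_{ab}=\gamma^{w(a,b)}F_{ab}(s)+O(\gamma^{w(a,b)+1}).$$
*Property (P1) holds, and $F_{aa}=d_a/\delta(s_a,s_a)$. For $a\ne b$, parametrize the hypersurface by $s_b=z$, $s_a=1/z$. Then*
$$R_{ab}=\sum_{(P,j)}\beta_{P,j}\prod_{0<i\le j}\ell_{v_i}\prod_{j\le i<m}\rho_{v_i},\tag{6}$$
*where the sum is again over the shortest treks.*

**Lemma 12 (Nonzero residues)** *With unit lengths or height lengths, (P2) holds if no pair is balanced.*

**From entries to minors** Suppose that $|A|=|B|=\nu(A,B)$. Regard a bijection $\pi:A\to B$ as a set of pairs, and define its sign using fixed orderings of $A$ and $B$. Let $\Pi$ be the set of bijections that minimize $\sum_{(a,b)\in\pi}w(a,b)$, and let $w^*<\infty$ be the minimum. Call a pair *optimal* if it belongs to some $\pi\in\Pi$. Entries with $w(a,b)=\infty$ vanish (Appendix B), so Lemma 11 gives
$$\det\Sigma_{A,B}=\gamma^{w^*}\Delta(s)+O(\gamma^{w^*+1}),\qquad \Delta:=\sum_{\pi\in\Pi}\operatorname{sgn}(\pi)\prod_{(a,b)\in\pi}F_{ab}.\tag{7}$$

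**Lemma 13 (Exchange inequality)** *Let $(q_0,q_1),\dots,(q_{r-1},q_r)$, with $r\ge1$, be optimal pairs of total length $L$.*

1. *If $q_0=q_r$, then $L=0$.*
2. *If $(a,b)$ is optimal and $q_0,q_r\in U_{ab}$, then $L\le w(a,b)$. Equality forces $(q_0,q_r)=(a,b)$.*

**Proposition 14 (No cancellation)** *Let $F_{ab}$, for $(a,b)\in A\times B$ with $w(a,b)<\infty$, be any rational functions satisfying (P1) and (P2). Then $\Delta\not\equiv0$. The same holds with $\delta(x,y)=x+y$.*

### 4.2. Examples

All three examples are VAR(1) processes with coefficient matrix $M$.

**Example 1 (Tetrad)** Let $0\to1,2,3,4$ and $s_0=0$. For distinct children, $\Sigma_{ab}=d_0M_{a0}M_{b0}/(1-s_as_b)$. Hence
$$\det\Sigma_{\{1,2\},\{3,4\}}=\frac{d_0^2\,M_{10}M_{20}M_{30}M_{40}\,(s_1-s_2)(s_3-s_4)}{(1-s_1s_3)(1-s_1s_4)(1-s_2s_3)(1-s_2s_4)}.$$
The generic rank is $\nu=2$, whereas the static model on the same graph has rank one. The determinant vanishes when $s_1=s_2=0$, so the restriction to $O$ in Theorem 8 cannot be omitted.

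**Example 2 (Cancelling paths)** Take $1\to2\to4$ and $1\to3\to4$, with $M_{42}M_{21}=c=-M_{43}M_{31}\ne0$. In the static model this tuning makes variables $1$ and $4$ independent for all noise variances. In the snapshot,
$$\Sigma_{14}=\Sigma_{11}\,\frac{c\,s_1^3\,(s_2-s_3)}{(1-s_1s_2)(1-s_1s_3)(1-s_1s_4)},$$
so generic persistences undo the cancellation.

**Example 3 (Detailed balance)** Let $D=\mathrm{Id}$, and let $C_1$ be symmetric with graph $1\rightleftarrows2\rightleftarrows3\rightleftarrows4$. Then $M$ is symmetric, $\Sigma^{-1}=\mathrm{Id}-M^2$, and $(M^2)_{14}=0$. Thus $X_1(t)\perp\!\!\!\perp X_4(t)\mid X_2(t),X_3(t)$ for every stable $(s,\gamma)$, although $\kappa=1$. In continuous time the classical formula $\Sigma^{-1}=2(S-C)$ gives the same independence. The hypothesis on balanced pairs therefore cannot be omitted from Theorem 7(b) or Theorem 9.

## 5. Conclusions

Strong completeness of c-separation is the rank-zero case of a min–max formula for all submatrices of the snapshot covariance. When the measured variables have their own persistence, a minor vanishes throughout the model only if the zero entries of the covariance force it to. Longer lags and instantaneous effects do not change the formula, and no tuning of the cross-effects defeats it at generic persistences, variances and gain.

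We have not determined the ranks for measured variables without self-loops, or at fixed variances for which some pairs are balanced. Appendix A describes one further open point, concerning the gain.

## Appendix A. Further discussion

### A.1. What can rank tests learn from a snapshot?

Under rank-faithfulness, all ranks on $O$ are determined by the pairwise marginal independences on $O$. Exact rank tests therefore cannot distinguish one hidden common cause of all measured variables from several. Other polynomial constraints can reveal more of the graph, as Améndola et al. (2025) show for diffusions. Our results concern exact ranks: as in Example 1, a nonzero minor can be small when persistences are close.

### A.2. Is the gain needed?

A nonzero polynomial in $(s,\gamma)$ vanishes identically in $s$ for only finitely many $\gamma$. So Theorem 7(b) gives rank-faithfulness for generic $s$ at all but finitely many gains. We do not know whether a nonzero gain can be exceptional in discrete time. In continuous time it cannot, by Theorem 9.

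### A.3. What is required of the noise?

The rank statements use only second moments. They hold for any white noise with covariance $D$, with $\Sigma_{I,J\mid K}$ read as a partial covariance. Gaussianity serves only to turn rank zero into CI. Noise correlations that come from hidden common parents acting at lag zero are covered by Theorem 8.

## Appendix B. Background

**Rationality.** At stable parameters, multiplying the equation by $\Phi(0)^{-1}$ and passing to companion form turns (2) into a VAR(1) process. Its coefficient matrix $N$ has spectral radius below one. Both $N$ and the noise covariance $\Omega$ are rational in the parameters, and the stationary covariance is $(\mathrm{Id}-N\otimes N)^{-1}\operatorname{vec}\Omega$ in vectorized form.

Each minor of $\Sigma$ is therefore a quotient of polynomials in $(s,\gamma,C,D)$ whose denominator has no stable zero. In continuous time the same follows by vectorizing $(C-S)\Sigma+\Sigma(C-S)^\top+D=0$. Consequently, whichever parameters are held fixed, a minor that is nonzero at one stable value of the remaining parameters is generically nonzero.

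**Zero entries.** By the Cayley–Hamilton theorem, the inverse of a matrix is a linear combination of its powers. Hence $H_{vu}\equiv0$ unless $u\in\mathrm{An}(v)$. By (3), $\Sigma_{ab}=0$ when $a$ and $b$ have no common ancestor.

**Two duality theorems** (see Schrijver, 2003). Menger's theorem states that the maximum number of vertex-disjoint paths between two vertex sets equals the least size of a vertex set meeting all such paths.

Duality for the assignment problem, with complementary slackness, gives the following in the notation of Section 4.1. If $w^*<\infty$, there are $\phi:A\to\mathbb R$ and $\psi:B\to\mathbb R$ such that
$$\psi(b)-\phi(a)\le w(a,b)\quad\text{for all }(a,b)\in A\times B,\qquad\text{with equality for every optimal pair.}\tag{8}$$

## Appendix C. Proofs for Section 3

**Proof of Proposition 5.** By (1), a set $W$ qualifies in Definition 2 exactly when it meets every path from $I$ to $J$ in $\widehat{\mathcal G}[I\cup J\cup K]$. The first claim is now Menger's theorem.

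Write $\kappa=\kappa(I,J\mid K)$. Take $\kappa$ disjoint paths and shorten them so that their inner vertices lie in $K$. Match each nonfinal vertex on a path to its successor, and each unused vertex of $K$ to itself. This is a trek matching of size $|K|+\kappa$.

Conversely, view a trek matching from $I\cup K$ to $J\cup K$ as a set of arcs. All in-degrees and out-degrees are at most one, so the arcs form disjoint directed paths and cycles, with loops counted as cycles. No arc enters $I$ or leaves $J$. Thus all vertices of a cycle, and all inner vertices of a path, lie in $K$.

A component therefore has at most as many arcs as it has vertices in $K$, unless it is a path from $I$ to $J$, in which case it has one more. There are at most $\kappa$ such paths, so the matching has size at most $|K|+\kappa$. ■

**Proof of Corollary 6.** Every pair $(A,B)$ has the form $(I\cup K,J\cup K)$ with $K=A\cap B$. By Proposition 5, $\nu$ and $\kappa$ determine each other. The c-separations determine $\kappa$ by definition, and they are the triples with $\kappa=0$. ■

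## Appendix D. Proofs for Section 4

### D.1. Leading terms and residues

**Proof of Lemma 11.** *Step 1: expansion.* Let $\Lambda=\operatorname{diag}(\ell_v)$. For fixed $s\in(-1,1)^{\mathcal V}$ and small $\gamma$, the series
$$H=\sum_{n\ge0}(\Lambda C^{[\gamma]})^n\Lambda$$
converges absolutely and uniformly on $|z|\le1$. So the parameters are stable. Inserting the series in (3) expresses $\Sigma_{ab}$ as a sum over all treks from $a$ to $b$. Each trek contributes the bracket in (5) times $\gamma$ raised to its length. This proves the expansion. The only shortest trek from $a$ to $a$ is the trivial one, so $F_{aa}=d_a\langle\ell_a\rho_a\rangle=d_a/(1-s_a^2)$.

*Step 2: partial fractions.* Multiplying geometric series gives, for $|x|,|y|<1$ and $k\in\mathbb Z$,
$$\Big\langle\frac{z^k}{(1-xz)(1-y/z)}\Big\rangle=\frac{g_k(x,y)}{1-xy},\qquad g_k(x,y)=\begin{cases}y^k,&k\ge0,\\x^{-k},&k<0.\end{cases}$$
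For separate variables $x_0,\dots,x_j$ and $y_j,\dots,y_m$, partial fractions then yield
$$\Big\langle\frac{z^k}{\prod_i(1-x_iz)\prod_{i'}(1-y_{i'}/z)}\Big\rangle=\sum_{i\le j\le i'}\frac{g_k(x_i,y_{i'})}{1-x_iy_{i'}}\prod_{n\ne i}\frac{x_i}{x_i-x_n}\prod_{n\ne i'}\frac{y_{i'}}{y_{i'}-y_n}.\tag{9}$$

Multiply both sides by $\prod_{i,i'}(1-x_iy_{i'})$. On the right, the only remaining denominators are differences $x_i-x_n$ and $y_{i'}-y_n$. The left side is holomorphic near the origin, where all these differences vanish. So none of them survives in lowest terms, and the product is a polynomial.

For a shortest trek, substitute $x_i=s_{v_i}$ and $y_{i'}=s_{v_{i'}}$. Its vertices are distinct, so the unordered pairs $\{v_i,v_{i'}\}$ with $i\le j\le i'$ are distinct. Since $\beta_{P,j}$ is a Laurent polynomial in $z$, property (P1) follows by linearity.

*Step 3: the residue.* Let $a\neq b$. After the substitution, the only term of (9) whose denominator vanishes identically on $s_as_b=1$ is the one with $(i,i')=(0,m)$. At $s_a=1/z$ and $s_b=z$ we have
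$$g_k(s_a,s_b)=z^k,\qquad \frac{s_a}{s_a-s_v}=\ell_v,\qquad\frac{s_b}{s_b-s_v}=\rho_v.$$
This gives (6). ■

**Proof of Lemma 12.** The case $a=b$ is contained in Lemma 11. Let $a\ne b$.

*Step 1: removing the double factor at the top.* With $s_a=1/z$ and $s_b=z$, direct calculation gives
$$(z^{-1}-z)\ell_v\rho_v=z^{-1}\rho_v-z\ell_v,\qquad (z^{-1}-z)\rho_a=-z,\qquad(z^{-1}-z)\ell_b=z^{-1},\tag{10}$$
where $v\ne a,b$. For a sequence $P$ underlying a shortest trek and $1\le j\le m$, put
$$G_{P,j}=\prod_{0<i<j}\ell_{v_i}\prod_{j\le i<m}\rho_{v_i}.$$
By (10), multiplying the summand $(P,j)$ of (6) by $z^{-1}-z$ gives $\beta_{P,j}(z^{-1}G_{P,j}-zG_{P,j+1})$, with the convention $G_{P,0}=G_{P,m+1}=0$. Set $\beta_{P,j}=0$ when $(P,j)$ is not a shortest trek. Then
$$(z^{-1}-z)R_{ab}=\sum_P\sum_{j=1}^m\big(z^{-1}\beta_{P,j}-z\beta_{P,j-1}\big)G_{P,j}.\tag{11}$$
Call an index $(P,j)$ in this sum *relevant* if $(P,j-1)$ or $(P,j)$ is a shortest trek. Only relevant indices contribute, and at least one exists.

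*Step 2: linear independence.* For relevant $(P,j)$, both $v_{j-1}\to\cdots\to v_0$ and $v_j\to\cdots\to v_m$ are directed paths. We claim that the two sets $\{v_1,\dots,v_{j-1}\}$ and $\{v_j,\dots,v_{m-1}\}$ determine $(P,j)$.

With unit lengths, both paths are shortest directed paths, since otherwise the trek could be shortened. The position of a vertex is then given by its directed distance to $a$ or to $b$, respectively. With height lengths, the order on each path is given by $h$. This proves the claim.

As functions of $s_v$, the three functions $1,\ell_v,\rho_v$ are linearly independent over $\mathbb R(z)$, because the last two have different poles. The variables $s_v$ with $v\ne a,b$ are independent of each other and of $z$. So the products that choose one of $1,\ell_v,\rho_v$ for each such $v$ are linearly independent over $\mathbb R(z)$. By the claim, distinct relevant indices give distinct products $G_{P,j}$ of this kind.

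*Step 3: conclusion.* Suppose that $R_{ab}\equiv0$, and take a relevant $(P,j)$. By (11) and Step 2, $\beta_{P,j}=z^2\beta_{P,j-1}$. One side is nonzero, so both are. Put $u=v_{j-1}$ and $v=v_j$, and cancel the common factors. What remains is
$$d_vC_{uv}(z)=z^2d_uC_{vu}(z^{-1})\not\equiv0.$$
So $u,v$ are balanced, contrary to the hypothesis. ■

### D.2. Optimal matchings

**Proof of Lemma 13.** Take $\phi,\psi$ from (8). For $q\in A\cap B$ we have $\psi(q)-\phi(q)\le w(q,q)=0$. The vertices $q_1,\dots,q_{r-1}$ lie in $A\cap B$, so
$$L=\sum_{i=1}^r\big(\psi(q_i)-\phi(q_{i-1})\big)\le\psi(q_r)-\phi(q_0).$$
If $q_0=q_r$, the right side is at most zero, which proves part 1.

For part 2, add $w(a,b)=\psi(b)-\phi(a)$ and regroup:
$$L+w(a,b)\le\big(\psi(b)-\phi(q_0)\big)+\big(\psi(q_r)-\phi(a)\big)\le w(q_0,b)+w(a,q_r).$$
The vertex $q_0$ lies on a shortest trek from $a$ to $b$, and the segment from $q_0$ to $b$ is a trek. Hence $w(q_0,b)\le w(a,b)$, strictly unless $q_0=a$. In the same way $w(a,q_r)\le w(a,b)$, strictly unless $q_r=b$. Both assertions follow. ■

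**Proof of Proposition 14.** *Step 1: choosing pairs, longest first.* We construct sets of pairs $\varnothing=E_0\subset E_1\subset\dots\subset E_n$. Given $E_k$, let $\Pi_k=\{\pi\in\Pi:E_k\subseteq\pi\}$. Call a pair *live at stage $k$* if it lies in $\pi\setminus E_k$ for some $\pi\in\Pi_k$. If some live pair has positive length, choose a longest one, $e_{k+1}$, and put $E_{k+1}=E_k\cup\{e_{k+1}\}$. Otherwise stop and put $n=k$.

Each $\Pi_k$ is nonempty, and the sets of live pairs decrease with $k$. Therefore
$$\text{each pair in }E_{k+1}\text{ is at least as long as each pair live at stage }k.\tag{12}$$
View $E_k$ as a set of arcs on $\mathcal V$. It is part of a bijection, so in-degrees and out-degrees are at most one. Its arcs are optimal pairs of positive length, so it has no directed cycle by Lemma 13(1). Its components are thus directed paths, possibly single vertices.

*Step 2: the chosen pairs do not interfere.* We prove the following claim.

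> Let $(a,b)$ be live at stage $k<n$. If two distinct vertices of $U_{ab}$ lie in the same component of $E_{k+1}$, then $(a,b)=e_{k+1}$, and the two vertices are $a$ and $b$.

The two vertices are the ends of a directed path $q_0,\dots,q_r$ in $E_{k+1}$, of total length $L$ say. Since $U_{ab}$ has more than one element, $w(a,b)>0$. By (12) and Lemma 13(2),
$$r\,w(a,b)\le L\le w(a,b).$$
So $r=1$ and equality holds, which gives $(a,b)=(q_0,q_1)\in E_{k+1}$. A pair live at stage $k$ is not in $E_k$, so $(a,b)=e_{k+1}$. This proves the claim.

*Step 3: a chain of subvarieties.* Let $\mathbb K=\mathbb C\setminus\{0\}$ if $\delta=1-xy$, and $\mathbb K=\mathbb C$ if $\delta=x+y$. Define
$$\mathcal Z_k=\{s\in\mathbb K^{\mathcal V}:\ \delta(s_a,s_b)=0\text{ for all }(a,b)\in E_k\}.$$
Along each component of $E_k$ the coordinates alternate between $x$ and $1/x$, or between $x$ and $-x$. If we select any one vertex in each component, the selected coordinates range freely over $\mathbb K$ and determine the point. In particular, $\mathcal Z_k$ is irreducible. Moreover, $\delta(s_u,s_v)$ does not vanish identically on $\mathcal Z_k$ if $u=v$, or if $u$ and $v$ lie in different components.

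Say that a rational function is *defined on $\mathcal Z_k$* if it can be written with a denominator that does not vanish identically there. Such functions form a ring, and restriction is a homomorphism from this ring to the function field of $\mathcal Z_k$. Say that the function is *nonzero on $\mathcal Z_k$* if its restriction is nonzero in that field. Since $\mathcal Z_{k+1}\subseteq\mathcal Z_k$, a function that is defined and nonzero on $\mathcal Z_{k+1}$ is also defined and nonzero on $\mathcal Z_k$.

*Step 4: backward induction.* Put
$$\Delta_k=\sum_{\pi\in\Pi_k}\operatorname{sgn}(\pi)\prod_{(a,b)\in\pi\setminus E_k}F_{ab}.$$
We show for $k=n,\dots,0$ that $\Delta_k$ is defined and nonzero on $\mathcal Z_k$.

At stage $n$ all live pairs have the form $(a,a)$. So $\Pi_n$ has one element, and $\Delta_n$ is, up to sign, a possibly empty product of functions $F_{aa}$. Each is a nonzero rational function of the single coordinate $s_a$, which takes all values in $\mathbb K$ on $\mathcal Z_n$. This settles $k=n$.

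Let $k<n$, and write $e_{k+1}=(a,b)$ and $\eta=\delta(s_a,s_b)$. Separating the bijections that contain $(a,b)$ gives
$$\eta\,\Delta_k=(\eta F_{ab})\,\Delta_{k+1}+\eta\,Q,\tag{13}$$
where $Q$ is a polynomial in the functions $F_{a'b'}$ for pairs $(a',b')\ne(a,b)$ that are live at stage $k$.

For each such pair, Step 2 places the vertices of $U_{a'b'}$ in different components of $E_{k+1}$. By (P1), $Q$ is defined on $\mathcal Z_{k+1}$. Hence $\eta Q$ restricts to zero there.

Step 2 also shows that $a,b$ are the only two vertices of $U_{ab}$ that share a component of $E_{k+1}$. By (P1), $\eta F_{ab}$ is defined on $\mathcal Z_{k+1}$. Its restriction is $R_{ab}$, a function of the coordinates $(s_u)_{u\in U_{ab}\setminus\{a\}}$. These belong to different components, so they range freely on $\mathcal Z_{k+1}$. By (P2), the restriction is nonzero.

The factor $\Delta_{k+1}$ is defined and nonzero on $\mathcal Z_{k+1}$ by induction. So (13) shows that $\eta\Delta_k$ is defined and nonzero on $\mathcal Z_{k+1}$, and hence on $\mathcal Z_k$. Finally, $a$ and $b$ lie in different components of $E_k$, so $\eta$ is nonzero on $\mathcal Z_k$. Dividing by $\eta$ completes the induction.

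The case $k=0$ gives $\Delta\not\equiv0$. ■

### D.3. Main theorems and corollary

**Proof of Theorem 7.** *Soundness.* A nonzero $r\times r$ minor of $\Sigma_{A,B}$ has a nonzero term in its Leibniz expansion. By the statement on zero entries in Appendix B, that term is indexed by a trek matching of size $r$. So $\operatorname{rank}\Sigma_{A,B}\le\nu(A,B)$. Now apply (4) and Proposition 5.

*Reduction.* Passing to the rows and columns covered by a maximum trek matching, it suffices to treat sets with $|A|=|B|=\nu(A,B)$. There are finitely many such pairs of sets. By rationality, it is enough to find for each of them one stable parameter value in the relevant family with $\det\Sigma_{A,B}\neq0$.

*Part (b).* Use unit lengths. Lemmas 11 and 12 give (P1) and (P2), so $\Delta\not\equiv0$ by Proposition 14. A nonzero rational function cannot vanish on all of $(-1,1)^{\mathcal V}$. Choose $s$ in this cube with $\Delta(s)\ne0$. For small $\gamma>0$ the parameters are stable, and $\det\Sigma_{A,B}\neq0$ by (7).

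*Part (a).* Each pair $u,v$ is balanced for at most one value of $d_u/d_v$. So some $D$ has no balanced pair, and part (b) supplies the required parameter value.

*Part (c).* Use height lengths and $D=\mathrm{Id}$. No pair is balanced, because $C$ is acyclic. The argument for (b) gives $s$ and $\gamma>0$ such that the stable process $Y$ with coupling matrix $C^{[\gamma]}$ has a nonzero $(A,B)$-minor.

Put $\Gamma=\operatorname{diag}(\gamma^{h(v)})$, so that $C^{[\gamma]}=\Gamma C\Gamma^{-1}$. Then $\Gamma^{-1}Y$ solves (2) with persistences $s$, cross-effects $C$, gain one and noise covariance $\Gamma^{-2}$. This rescaling preserves stability and multiplies each covariance minor by a nonzero number. ■

**Proof of Theorem 8.** Soundness and the reduction are as above, now with $A,B\subseteq O$. For each edge $u\to v$ with $u\neq v$, choose one permitted lag $k$ and put $C_{vu}(z)=c_{vu}z^k$. Let all other entries of $C$ be zero, and put $s_v=0$ for $v\notin O$. Every resulting process (2) belongs to the family in the theorem. Use unit lengths.

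Setting $s_v=0$ for $v\notin O$ preserves (P1), because the factors $\delta$ that involve these variables become $1$. For distinct $a,b\in O$ with $w(a,b)<\infty$, the residue is (6) with $\ell_v=\rho_v=1$ for $v\notin O$.

A shortest trek from $a$ to $b$ has no repeated vertex, so it is determined by its set of arrows. The summands of (6) are therefore distinct monomials in the $c_{vu}$, each multiplied by a nonzero rational function of the other variables. Hence $R_{ab}$ vanishes identically only for $c$ in a proper algebraic set.

Fix a real $c$, with all entries nonzero, outside these finitely many sets. Then (P2) holds for all pairs in $O$ of finite length. Proposition 14 and (7) give a stable parameter value with $\det\Sigma_{A,B}\ne0$. ■

**Proof of Theorem 9.** Temporarily replace $C$ by $\gamma C$, and use unit lengths. The stationary covariance is
$$\Sigma=\big\langle H(z)DH(-z)^\top\big\rangle,\qquad H(z)=(z\,\mathrm{Id}+S-\gamma C)^{-1},\qquad\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f(\mathrm i\omega)\,d\omega.$$
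The statement on zero entries, and hence soundness, follows as before. Now put
$$\ell_v=(s_v+z)^{-1},\qquad\rho_v=(s_v-z)^{-1},\qquad\delta(x,y)=x+y,$$
and define $F_{ab}$ by (5) for $s\in(0,\infty)^{\mathcal V}$. The coefficients $\beta_{P,j}$ are now constants. We verify the analogues of Lemmas 11 and 12.

*Expansion.* For small $\gamma$, the series $H=\sum_n(\gamma\Lambda C)^n\Lambda$ converges geometrically and uniformly on $\operatorname{Re}z\ge0$, so the parameters are stable. The series can be integrated termwise because $\|\Lambda(\mathrm i\omega)\|^2$ is integrable. This gives the expansion of Lemma 11, and hence (7).

*Property (P1).* For $x,y>0$ we have $\langle(x+z)^{-1}(y-z)^{-1}\rangle=1/(x+y)$. So $F_{aa}=d_a/(2s_a)$, and (9) is replaced by
$$\Big\langle\frac1{\prod_i(x_i+z)\prod_{i'}(y_{i'}-z)}\Big\rangle=\sum_{i\le j\le i'}\frac1{x_i+y_{i'}}\prod_{n\ne i}\frac1{x_n-x_i}\prod_{n\ne i'}\frac1{y_n-y_{i'}}.$$
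The left side is holomorphic near $(1,\dots,1)$, so the differences in the denominators cancel. Property (P1) follows as before. Only the term $(i,i')=(0,m)$ has a pole along $s_a+s_b=0$. Putting $s_b=z$ and $s_a=-z$ in it gives (6).

*Property (P2).* The identities (10) become
$$2z\,\ell_v\rho_v=\rho_v-\ell_v,\qquad 2z\,\rho_a=-1,\qquad 2z\,\ell_b=1.$$
Therefore
$$2z\,R_{ab}=\sum_P\sum_{j=1}^m(\beta_{P,j}-\beta_{P,j-1})\,G_{P,j}.$$
The functions $1,\ell_v,\rho_v$ are still linearly independent over $\mathbb R(z)$, so Step 2 in the proof of Lemma 12 applies unchanged. If $R_{ab}\equiv0$, then $\beta_{P,j}=\beta_{P,j-1}\ne0$ for a relevant index. This gives a pair with $d_vC_{uv}=d_uC_{vu}\ne0$, which is excluded.

*Removing the gain.* Let $|A|=|B|=\nu(A,B)$. Proposition 14 and (7) give $s$ and $\gamma>0$ such that $\gamma C-S$ is stable and $\det\Sigma_{A,B}\ne0$. The drift $C-S/\gamma$ is also stable, and its stationary covariance at the same $D$ is $\gamma\Sigma$. So the minor is nonzero at the persistences $s/\gamma$, with the original $C$ and $D$. The reduction in the proof of Theorem 7 finishes the argument. ■

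**Proof of Corollary 10.** Choose nonzero off-diagonal coefficients on the given graph so that no pair satisfies $d_vC_{uv}=d_uC_{vu}\neq0$. Theorem 9 and rationality show that the generic rank of $\Sigma_{P,Z}$ is $\nu(P,Z)$. A vertex of $Z$ is its own only ancestor, so it shares an ancestor with $v\in P$ exactly when it is an ancestor of $v$. Thus $\nu(P,Z)=|P|$ is the stated condition. ■
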